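# Preemption for Age of Information Minimization Under Arbitrarily Dependent Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preemption rules for status updating are usually designed on the premise that a replacement update draws an independent service time. We remove this premise for Poisson sources that share a bufferless self-preemptive server. The service times have prescribed marginal distributions with finite means and are independent of the arrival times. They may depend on one another in any way, across updates and across sources. We analyze the rule in which an arrival from source $c$, of rate $\lambda_c$, preempts with probability $1/(1+\lambda_c y)$, where $y$ is the time since that source took the server. For one source, its average age of information (AoI) is at most $1/\lambda+3\mathbb E[S]$. For every marginal distribution, this is within a factor of two of the best worst-case guarantee of any self-preemptive policy. For any number of sources, the same holds for the largest per-source AoI, with an absolute constant in place of two. Rules based on the elapsed service time cannot match this. Full, probabilistic, and threshold preemption have a finite worst-case AoI only if the service time has an exponential moment. For the whole class of elapsed-service-time rules, the sharp moment condition is $\mathbb E[S\log(1+S)]<\infty$.

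**Index Terms:** Age of information, dependent service times, minimax design, packet management, preemption.

## I. Introduction

Remote monitoring and control require the receiver to hold recent measurements. The age of information (AoI) expresses this requirement as the time since the generation of the newest delivered update [2]. Preemption lowers the AoI by replacing an update that is taking too long with a fresh one.

### A. Background and Related Work

Moltafet, Akar, Ulukus, Codreanu, and Yates [1], extending [3], let the preemption probability depend on the elapsed service time. They derive the average AoI for any number of sources, and they find numerically that the shape of the hazard rate determines which rule is best. Service cutoffs were studied earlier in [4], [5], and policies that also observe the AoI in [6]–[8]. Constant-factor guarantees for several sources appear in [9]. All of these works assume independent service times.

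Markov service times are treated in [10], without preemption. The work in [11] allows arbitrary update sizes for one source, but its scheduler knows the sizes.

Several ideas used here come from other areas. Universal restart strategies for independent runs go back to [12]. Restarting at a rate inversely proportional to the total time spent was proposed in [13], also for independent runs. Our rule is a continuous-time form of reservoir sampling [14], and Lemma 1 uses inverse-probability weighting [15]. Restarting a task whose length stays fixed is known to create heavy tails [16], [17], and this is the mechanism behind Theorem 3(a). Optimization against the worst joint law with given marginals is studied in [18].

### B. Motivation and Contributions

A hazard rate describes only the marginal distribution of a service time. If an update is slow because the observed scene is complex, its replacement is likely to be slow too. We therefore ask what preemption can guarantee from the marginals alone. Our contributions, for Poisson sources and service times independent of the arrival times, are as follows.

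- We give one self-preemptive rule whose average AoI is bounded in terms of the arrival rates and the *mean* service times, under every dependence structure. It needs no information about the service times.
- We prove a lower bound for all self-preemptive policies. It matches within a factor of 2 for one source, and within a factor of 52 for the largest AoI among any number of sources. Up to these constants, the best guarantee does not depend on the hazard-rate shape.
- We show that no rule of the form studied in [1] has such a guarantee, even when tuned to the marginals, and we find the sharp moment condition for that class.
- We show that the gains reported in [1] can be kept almost entirely while the worst-case AoI is made finite.

### C. Organization

Section II gives the model and the results. Section III derives the upper bound. Section IV proves the lower bound and treats elapsed-service-time rules. Section V gives an example, and Section VI concludes.

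## II. System Model and Main Results

Sources $c\in\{1,\dots,C\}$ generate updates as independent Poisson processes $N_c(t)$ with rates $\lambda_c$, and $\lambda=\sum_c\lambda_c$. The $n$th update of source $c$ arrives at time $t_{c,n}$. It carries a service time $S_{c,n}>0$, whether or not it is served.

We assume that the array $(S_{c,n})$ is independent of the arrival processes and of the server's randomization. Every $S_{c,n}$ has the distribution $F_c$ of a generic variable $S_c$ with finite mean $\mu_c$. Any joint law with these properties is called a *coupling*. We write $\rho=\sum_j\lambda_j\mu_j$.

In the *sticky coupling* with parameter $\varepsilon\in(0,1]$, the sources are independent. Each service time is drawn afresh with probability $\varepsilon$ and otherwise repeats the previous one from its source. Each sequence is then a stationary ergodic Markov chain, and $\varepsilon=1$ is the model of [1].

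### A. Packet Management Policy

As in [1], the server has no buffer and is *self-preemptive*. An update that finds the server idle enters service, and one that finds another source in service is discarded. When an update finds its own source in service, the policy decides, without knowing future arrivals, whether it preempts or is discarded.

An *episode* starts when an update enters the idle server and ends at the next delivery. Its *age* $y$ is the time since it started. The elapsed service time $x$ returns to zero at each preemption, whereas $y$ does not.

An *elapsed-service-time rule* preempts with probability $p_c(x)$. Its special cases in [1] are:

- non-preemptive (NP): $p_c=0$;
- fully preemptive (FP): $p_c=1$;
- probabilistic (PP): $p_c=\alpha$;
- threshold (TP): $p_c(x)=\mathbb 1\{x>\tau\}$.

We propose the *reservoir preemptive* (RP) policy, which preempts with probability
$$\frac1{1+\lambda_c y}.\tag{1}$$

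### B. Average and Worst-Case AoI

Let $\Delta_c(t)$ be the AoI of source $c$. The system starts empty, with $\Delta_c(0)=0$. For a given policy, define
$$\bar\Delta_c=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta_c(t)\,dt,\qquad \Delta_c^*=\sup_{\text{couplings}}\bar\Delta_c .$$

### C. Summary of the Main Results

**Theorem 1 (Upper bound).** *Under RP, every source satisfies*
$$\Delta_c^*\le\frac{6+24\rho}{\lambda_c}+2\sum_j\mu_j.\tag{2}$$
*If $C=1$, then $\Delta_1^*\le 1/\lambda+3\mu_1$.*

**Theorem 2 (Lower bound).** *Under every self-preemptive policy,*
$$\Delta_c^*\ge\mu_c+\frac{1+\rho}{2\lambda_c}.\tag{3}$$
*Sticky couplings suffice to force this bound, even if the policy knows the coupling and all service times.*

For $C=1$, the right side of (3) is exactly half of $1/\lambda+3\mu_1$. For general $C$, let $\lambda_{\min}=\min_c\lambda_c$. Since $\sum_j\mu_j\le\rho/\lambda_{\min}$, the two theorems give
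$$\frac{1+\rho}{2\lambda_{\min}}\ \le\ \inf_{\text{policies}}\max_c\Delta_c^*\ \le\ \max_c\Delta_c^*(\mathrm{RP})\ \le\ \frac{26(1+\rho)}{\lambda_{\min}} .$$
With equal rates, the factor 52 applies to each source and to the sum AoI.

**Theorem 3 (Elapsed-service-time rules).** *Suppose that all sources use elapsed-service-time rules.*

*(a) Let some source $j$ use FP, TP with $\tau<\infty$, or PP with $\alpha>0$, and put $\alpha=1$ for FP and TP. If $\mathbb E[e^{\alpha\lambda_jS_j}]=\infty$, then $\Delta_c^*=\infty$ for all $c$.*

*(b) Let $\psi\ge0$ be measurable, with $\psi(x)=o(x\log x)$ as $x\to\infty$. There is a distribution $F$ with finite mean and $\int\psi\,dF<\infty$ such that, if some $F_j=F$, every choice of rules gives $\Delta_c^*=\infty$ for all $c$.*

*(c) The rules $p_j(x)=1/(1+\lambda_jx)$ give*
$$\Delta_c^*\le\frac6{\lambda_c}+\frac{60\lambda}{\lambda_c}\sum_j\mathbb E\big[S_j\big(1+\log(1+\lambda_jS_j)\big)\big].$$

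**Theorem 4 (Keeping the gains under independence).** *Fix elapsed-service-time rules whose average AoIs are finite under independent service times. Follow these rules while $y\le D$, and preempt with probability $1/(1+\lambda_c(y-D))$ when $y>D$. Then*
$$\Delta_c^*\le\frac6{\lambda_c}+\frac{6\lambda}{\lambda_c}\Big(D+2\sum_j\mu_j\Big).$$
*Under independent service times, $\bar\Delta_c$ tends to its value for the original rules as $D\to\infty$.*

**Remark 1.** A time-varying channel gives $S_{c,n}=\sigma_c(t_{c,n})$, where the measurable processes $\sigma_c$ are jointly independent of the arrivals and $\mathbb E[\sigma_c(t)]=\mu_c$. Lemmas 1 and 2 below still hold, by conditioning on these processes. Hence RP gives $\bar\Delta_c\le6(1+\lambda\sum_j\mu_j)/\lambda_c$ in that model. We do not claim the sharper bound (2) there.

## III. Derivation of the Upper Bound

We first bound the squared episode lengths and relate them to the AoI. We then control the interaction between sources.

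Fix a horizon $T$. Episode $i\ge1$ starts at time $a_i$ and belongs to source $J_i$. Let $B_i$ be the length of its part inside $[0,T]$. Put $a_0=B_0=0$ and $W_i=\min(a_{i+1},T)-a_i$. Sums over $i$ are restricted to $a_i\le T$.

Let $\mathcal H_i$ be generated by all service times, by $a_i$, and by the history strictly before $a_i$. Then $\Pr(J_i=j\mid\mathcal H_i)=\lambda_j/\lambda$ for $i\ge1$. Define $b_i=\mathbb E[B_i\mid\mathcal H_i]$.

### A. Step 1: Squared Episode Lengths

**Lemma 1.** *Under RP, for every coupling and every source $j$,*
$$\mathbb E\sum_{i:J_i=j}\Big(\frac{B_i^2}2+\frac{B_i}{\lambda_j}\Big)\le\mu_jT.$$

**Proof:** Condition on the service times. Call a source-$j$ update *eligible* if it finds the server idle or in a source-$j$ episode. Suppose that an eligible update with service time $S$ arrives at episode age $v$, where $v=0$ for an idle server. Given the history up to its arrival, it is in service at episode age $y\ge v$ with probability
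$$\frac{\mathbb 1\{y<v+S\}}{1+\lambda_jv}\exp\Big(-\int_v^y\frac{\lambda_j\,dz}{1+\lambda_jz}\Big)=\frac{\mathbb 1\{y<v+S\}}{1+\lambda_jy}.\tag{4}$$

Let $Z(t)=1+\lambda_jy$ when a source-$j$ episode of age $y$ is in progress, and let $Z(t)=0$ otherwise. By (4), the integral of $Z$ over the time that an eligible update spends in service has conditional mean exactly $S$.

Therefore $\mathbb E\int_0^TZ\,dt$ is at most the expected total service time of the source-$j$ updates generated by time $T$, which is $\lambda_j\mu_jT$. The claim follows from $\int_0^TZ\,dt=\sum_{i:J_i=j}(B_i+\lambda_jB_i^2/2)$. ∎

### B. Step 2: From Episodes to the AoI

**Lemma 2.** *For every self-preemptive policy and every coupling,*
$$\bar\Delta_c\le\frac6{\lambda_c}+\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_i\Big(\frac{2\lambda}{\lambda_c}b_i^2+B_i^2\Big).\tag{5}$$
*In particular,*
$$\bar\Delta_c\le\frac6{\lambda_c}+\frac{3\lambda}{\lambda_c}\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_iB_i^2.\tag{6}$$

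**Proof:** Let $A_i$ be the time from the start of the last source-$c$ episode before episode $i$ until $a_i$. If there is no such episode, put $A_i=a_i$. That earlier episode has delivered an update by time $a_i$. Hence $\Delta_c(t)\le A_i+t-a_i$ on $[a_i,a_{i+1})$, and
$$\int_0^T\Delta_c\,dt\le\Gamma:=\sum_i\Big(A_iW_i+\frac{W_i^2}2\Big)\le T^2 .$$

The function $A_i+t-a_i$ also dominates the time since the latest start of a source-$c$ episode. The intervals $(a_i-A_i,a_i)$ with $J_i=c$ are disjoint, so $\sum_{i:J_i=c}A_i^2\le2\Gamma$. Since $A_i$ is $\mathcal H_i$-measurable,
$$\frac{\lambda_c}{\lambda}\,\mathbb E\sum_iA_i^2\le2\,\mathbb E\Gamma .$$
Put $w_i=\mathbb E[W_i\mid\mathcal H_i]$ and use $A_iw_i\le\frac{\lambda_c}{4\lambda}A_i^2+\frac{\lambda}{\lambda_c}w_i^2$. The terms in $A_i^2$ contribute at most $\mathbb E\Gamma/2$, so
$$\mathbb E\Gamma\le\frac{2\lambda}{\lambda_c}\,\mathbb E\sum_iw_i^2+\mathbb E\sum_iW_i^2.\tag{7}$$

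Idle periods have mean $1/\lambda$. Thus $0\le w_i-b_i\le1/\lambda$ and $w_i^2\le b_i^2+2w_i/\lambda$. As $\mathbb E\sum_iw_i=T$, we get $\mathbb E\sum_iw_i^2\le\mathbb E\sum_ib_i^2+2T/\lambda$.

Next, $\sum_iW_i^2/2$ is the integral over $t\le T$ of the time until the next episode starts, cut off at $T$. Likewise, $\sum_iB_i^2/2$ integrates the time until the server is idle. The two integrands differ by at most $1/\lambda$ in mean, so
$$\mathbb E\sum_iW_i^2\le\mathbb E\sum_iB_i^2+2T/\lambda.\tag{8}$$
Substituting both estimates into (7) gives (5). Jensen's inequality gives (6). ∎

### C. Step 3: Interaction Between Sources

Lemma 1 and (6) already give a finite bound, but for identical sources it grows like $C^2$. To obtain the correct order $C$, we must control the episodes that each source *would* have run had it taken the server. For $i\ge1$ and $u\ge a_i$, define
$$q_{ij}(u)=\Pr(a_i+B_i>u\mid\mathcal H_i,J_i=j),\qquad o_{ij}(u)=\int_u^\infty q_{ij}(t)\,dt .$$
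The next lemma bounds the overshoot $o_{ij}(u)$ by one process that works for all starting times.

**Lemma 3.** *Under RP, there is a process $h_j(u)\ge0$, determined by the service and arrival times of source $j$, such that*
$$o_{ij}(u)\le\mathbb E[h_j(u)\mid\mathcal H_i,J_i=l]\quad\text{for all }l\ne j,\tag{9}$$
*and $\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^Th_j\,du\le5\mu_j$.*

**Proof:** Write $S_n=S_{j,n}$ and $t_n=t_{j,n}$, with $t_0=0$. Define
$$\phi(s,d)=\int_d^{\max(s,d)}\frac{dy}{1+\lambda_jy},\qquad k(s,z)=\begin{cases}\log^+(s/|z|),&z<0,\\ \big(\log(1+s/z)-\tfrac14\big)^+,&z>0,\end{cases}$$
and
$$h_j(u)=\frac43\Big[\sum_{n\ge1}\mathbb 1\{t_{n-1}\le u\}\,\phi\big(S_n,(u-t_n)^+\big)+\int_0^\infty k\big(S_{N_j(t)+2},\,t-u\big)\,dt\Big].$$

**Domination.** Let $d=u-a_i$ and $n=N_j(a_i-)$, and condition on $\mathcal H_i$ and $J_i=j$. The first update has service time $S_{n+1}$. By (4), its mean time in service after age $d$ is $\phi(S_{n+1},d)$.

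Later source-$j$ arrivals form a Poisson process $P(v)$ of rate $\lambda_j$. An arrival at age $v$ has service time $s=S_{n+2+P(v-)}$. If the episode is still in progress, then by (4), $\lambda_j$ times its mean time in service after age $d$ is at most
$$\log^+\frac{v+s}{\max(v,d)} .$$
For $v<d$, this is at most $k(s,v-d)$. For $v>d$, it is at most $\frac14+k(s,v-d)$.

Sum over the arrivals up to time $T$ using the compensation formula. We keep the condition that the episode is in progress only in the term $\frac14$, where its probability integrates to $o_{ij}(u)$. This gives
$$o_{ij}(u)\le\phi(S_{n+1},d)+\mathbb E_P\int_0^\infty k(S_{n+2+P(v)},v-d)\,dv+\frac14\,o_{ij}(u).\tag{10}$$
Since $o_{ij}(u)\le T$, the last term can be moved to the left.

Now condition on $J_i=l\ne j$ instead. Then $N_j(a_i+v)-n$ is again a Poisson process of rate $\lambda_j$, so the integral in $h_j(u)$ dominates the one in (10) in conditional mean. Moreover, $t_n\le a_i<t_{n+1}$, so term $n+1$ of the sum in $h_j(u)$ is at least $\phi(S_{n+1},d)$. This proves (9).

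**Mean.** We have
$$\frac{\phi(s,0)}{\lambda_j}+\int_0^\infty\phi(s,z)\,dz=\int_0^s\frac{1/\lambda_j+y}{1+\lambda_jy}\,dy=\frac s{\lambda_j}.$$
Thus term $n$ of the sum, integrated over $u\le T$, has mean at most $\Pr(t_{n-1}\le T)\mu_j/\lambda_j$. These means add up to $\mu_j(T+1/\lambda_j)$. Also,
$$\int_{\mathbb R}k(s,z)\,dz=s\Big(1+\int_{1/4}^\infty\frac{dr}{e^r-1}\Big)=s\big(1-\log(1-e^{-1/4})\big)<2.51\,s,$$
and $S_{N_j(t)+2}$ has distribution $F_j$ for every $t$. The claim follows from $\frac43(1+2.51)<5$. ∎

### D. Step 4: Proof of Theorem 1

**Several sources.** We have $b_i=\sum_j(\lambda_j/\lambda)\,o_{ij}(a_i)$ and $o_{ij}'=-q_{ij}$ almost everywhere. Hence
$$\frac{\lambda b_i^2}2=\sum_j\lambda_j\sum_l\frac{\lambda_l}\lambda\int_{a_i}^Tq_{il}(u)\,o_{ij}(u)\,du .$$
For $l=j$, the integral equals $o_{ij}(a_i)^2/2$, which is at most $\mathbb E[B_i^2/2\mid\mathcal H_i,J_i=j]$.

For $l\ne j$, the length $B_i$ is independent of $h_j$ given $\mathcal H_i$ and $J_i=l$, because source $j$ cannot interrupt source $l$. By (9), the integral is at most $\mathbb E[\int_{a_i}^{a_i+B_i}h_j\,du\mid\mathcal H_i,J_i=l]$.

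Episodes are disjoint. Summing over $i$ and using Lemmas 1 and 3 gives
$$\frac\lambda2\,\mathbb E\sum_ib_i^2\le\sum_j\lambda_j\Big(\mu_jT+\mathbb E\int_0^Th_j\,du\Big)\le6\rho T+o(T).$$
Lemma 1 also gives $\mathbb E\sum_iB_i^2\le2T\sum_j\mu_j$. Now (5) yields (2).

**One source.** Once episode $i$ has ended, the AoI is at most $t-a_i$. During that episode, it is at most $t-a_{i-1}$. Let $I_{i-1}$ be the idle period preceding episode $i$. Then
$$\int_0^T\Delta_1\,dt\le\sum_i\frac{W_i^2}2+\sum_{i\ge1}(B_{i-1}+I_{i-1})B_i .$$
We have $\sum_iB_{i-1}B_i\le\sum_iB_i^2$.

Condition on the service times and on the history up to the start of the idle period. The untruncated length of episode $i$ is then independent of $I_{i-1}$, and truncation at $T$ makes $B_i$ nonincreasing in $I_{i-1}$. Thus $\mathbb E[I_{i-1}B_i]\le\mathbb E[B_i]/\lambda$, where $B_i=0$ if $a_i>T$. With (8) and Lemma 1,
$$\mathbb E\int_0^T\Delta_1\,dt\le\frac T\lambda+\mathbb E\sum_i\Big(\frac32B_i^2+\frac{B_i}\lambda\Big)\le\Big(\frac1\lambda+3\mu_1\Big)T.\qquad∎$$

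## IV. The Lower Bound and Elapsed-Service-Time Rules

For an elapsed-service-time rule, define
$$G_j(x)=\exp\Big(-\lambda_j\int_0^xp_j(z)\,dz\Big),\qquad m_j(s)=\int_0^sG_j(x)\,dx .$$
An update with service time $s$ that enters service is delivered with probability $G_j(s)$. Its mean time in service is $m_j(s)$. If all service times of source $j$ equal $s$, its episodes therefore have mean length $m_j(s)/G_j(s)$.

### A. Slowly Changing Service Times

**Lemma 4.** *Under sticky couplings,*
$$\liminf_{\varepsilon\to0}\bar\Delta_c\ge\mu_c+\frac{1+\sum_j\lambda_j\mathbb E[\beta_j(S_j)]}{2\lambda_c}.$$
*This holds with $\beta_j(s)=s$ uniformly over all self-preemptive policies, including those that know the service times. It holds with $\beta_j=m_j/G_j$ for fixed elapsed-service-time rules.*

**Proof:** Consider a window $[t_0,t_0+L]$. Let $s_j$ be the service time of the first source-$j$ update after $t_0$, so that $s_j\sim F_j$. Let $E$ be the event that, for every $j$, all source-$j$ updates generated in the window have service time $s_j$. Then $\Pr(E^c)\le\varepsilon\lambda L$.

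Starting from the first idle instant at or after $t_0$, list the idle periods and the sources that end them as $(I_r,K_r)_{r\ge1}$. These pairs are i.i.d. and independent of the service times. If the list terminates, extend it with independent copies.

For a general policy, put $X_r=s_{K_r}$. For elapsed-service-time rules, generate the list in the system where all source-$j$ updates after $t_0$ have service time $s_j$, and let $X_r$ be its episode lengths. On $E$, this system agrees with the real one throughout the window. In both cases, define
$$M=\#\Big\{r:\ K_r=c,\ \sum_{l\le r}(I_l+X_l)\le L\Big\}.$$
By the renewal-reward theorem, $M/L\to\lambda_c/(1+\sum_j\lambda_j\beta_j(s_j))$ almost surely.

On $E$, at most $M+1$ source-$c$ updates are both generated and delivered in the window. Each resets the AoI to $s_c$, and before the first of them the AoI is at least $t-t_0$. They cut $[t_0+s_c,t_0+L]$ into at most $M+2$ pieces. With $L'=(L-s_c)^+$, the Cauchy–Schwarz inequality shows that on $E$ the average AoI over the window is at least
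$$g_L=\frac1L\Big(s_cL'+\frac{L'^2}{2(M+2)}\Big)\le L .$$
The law of $g_L$ does not depend on $t_0$ or $\varepsilon$. In the first case it does not depend on the policy either. Hence $\bar\Delta_c\ge\mathbb E[g_L]-\varepsilon\lambda L^2$. Let $\varepsilon\to0$, then let $L\to\infty$ and apply Fatou's lemma. ∎

The case $\beta_j(s)=s$ is Theorem 2.

### B. Proof of Theorem 3(a) and (b)

If $\Delta_c^*<\infty$ for some $c$, then every source $j$ satisfies
$$\mathbb E\Big[\frac{m_j(S_j)}{G_j(S_j)}\Big]<\infty\qquad\text{and}\qquad\mathbb E\big[S_j^2G_j(S_j)\big]<\infty.\tag{11}$$
The first condition follows from Lemma 4.

For the second, use independent service times. The first update of a source-$j$ episode is delivered with probability $G_j(S_j)$, so the episode length has second moment at least $\mathbb E[S_j^2G_j(S_j)]$. Deliveries of source $c$ form a renewal process with finite mean gap, and the first episode in a gap belongs to $j$ with probability $\lambda_j/\lambda$. An infinite second moment would therefore make $\bar\Delta_c$ infinite.

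**Part (a).** Here $G_j(x)=O(e^{-\alpha\lambda_jx})$, while $m_j$ is positive and increasing. Thus the first condition in (11) fails.

**Part (b).** Choose $U_r\ge3^r$ with $U_{r+1}>U_r^2$, such that $\psi(x)\le2^{-r}x\log x$ for $x\ge e^{U_r}$. Let $F$ have the density
$$f(x)=\frac{\kappa}{x^2(\log x)^2\log U_r}\quad\text{on }\mathcal K_r=[e^{U_r},e^{U_r^2}],\quad r\ge1,$$
and zero elsewhere, where $\kappa$ normalizes $f$. Then $\int_{\mathcal K_r}x\log x\,f(x)\,dx=\kappa$. Hence $\int\psi\,dF\le\kappa$, and the mean is at most $\kappa\sum_r1/U_r<\infty$.

Drop the index $j$, and suppose that $\mathbb E[S^2G(S)]<\infty$. Then $\int_{\mathcal K_r}G\,dx=O(U_r^4\log U_r)$. Since $m'=G$ and $m\ge m(1)>0$ on $\mathcal K_r$, it follows that $\int_{\mathcal K_r}(G/m)\,dx\le5\log U_r$ for large $r$. The Cauchy–Schwarz inequality now gives
$$\kappa\log U_r=\Big(\int_{\mathcal K_r}\sqrt f\,dx\Big)^2\le5\log U_r\int_{\mathcal K_r}\frac mG\,f\,dx .$$
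Each large $r$ contributes at least $\kappa/5$ to $\mathbb E[m(S)/G(S)]$. No rule can therefore satisfy both conditions in (11). ∎

### C. Proof of Theorem 3(c)

Fix $j$ and drop it from $G$, $m$, $p$, $S$, and $t_n$. Now $G(x)=1/(1+\lambda_jx)$ and $m(s)=\log(1+\lambda_js)/\lambda_j$.

Let $\sum'$ denote a sum over the source-$j$ updates that enter service by time $T$. Let $y_n$ be the episode age when update $n$ enters, and let $L_n$ be its time in service within $[0,T]$. Then
$$Q:=\sum_{i:J_i=j}\frac{B_i^2}2={\sum}'\Big(y_nL_n+\frac{L_n^2}2\Big)\le T^2.$$
Since $\int_0^sxG(x)\,dx\le s/\lambda_j$,
$$\mathbb EQ\le\mathbb E{\sum}'y_nm(S_n)+\mu_jT.\tag{12}$$
Put $\theta(s)=4m(s)/G(s)$, and split the sum in (12) into three parts.

**Terms with $y_n>\theta(S_n)$.** Here $y_nm(S_n)\le G(S_n)y_n^2/4$. Update $n$ is eventually delivered with probability $G(S_n)$. Each episode delivers at most one update, and $y_n\le B_i$ for the updates of episode $i$. Hence $\mathbb E\sum'G(S_n)y_n^2\le2\mathbb EQ$, and these terms contribute at most $\mathbb EQ/2$.

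**Terms with $y_n\le S_n$.** These contribute at most $\lambda_jT\,\mathbb E[Sm(S)]$.

**Terms with $S_n<y_n\le\theta(S_n)$.** Give each arrival an independent uniform mark, and let it preempt when the mark is at most $p(x)$. Consider a fictitious server that follows the same rule, starts with $x=0$, and never completes a service. Let $r(s)$ be its mean preemption rate at time $s$.

Because $p$ is decreasing, two servers driven by the same arrivals and marks keep the order of their elapsed service times while neither completes. Whenever the one with the larger elapsed time preempts, so does the other. Comparing two starting times shows that $r$ is nonincreasing (see also [19]). Conditioning on the last preemption gives
$$1\ge\int_0^sr(v)G(s-v)\,dv\ge r(s)m(s).$$

If $y_n>S_n$, the real episode is in progress throughout $[t_n-S_n,t_n]$. Update $n$ can then enter service only if it also preempts in a fictitious server started at $t_n-S_n$. For a given value $S_n=s$, the latter event depends only on arrivals and marks. The expected number of arrivals in $[s,T]$ for which it occurs is at most $Tr(s)$. Since $S_n\sim F_j$ is independent of arrivals and marks, these terms contribute at most
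$$T\,\mathbb E[\theta(S)m(S)r(S)]\le T\,\mathbb E[\theta(S)].$$

Finally, $\theta(s)\le4s(1+\log(1+\lambda_js))$. Adding the three parts in (12) gives
$$\mathbb EQ\le10\,T\,\mathbb E\big[S\big(1+\log(1+\lambda_jS)\big)\big].$$
Summing over $j$ and applying (6) proves the claim. ∎

## V. Numerical Example

Consider the single-source setting of [1, Table I], with $\lambda=5$ and unit mean service time. For each of its fifteen distributions, no self-preemptive policy can guarantee an average AoI below $1.6$ over all couplings, and RP guarantees $3.2$.

For lognormal service with $\sigma=1$ and independent service times, NP has average AoI $2.33$. The reduction of $46.3\%$ reported for the tuned threshold brings this to about $1.25$. With the same marginal distribution, the AoI of that threshold tends to infinity along the sticky couplings. The same holds for every finite threshold under all five unimodal-hazard distributions in [1], since none has an exponential moment. The policy of Theorem 4 stays arbitrarily close to the tuned value under independence and has a finite worst case.

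## VI. Conclusions

We determined the minimax value of the largest average AoI in a self-preemptive system with Poisson sources and arbitrarily coupled service times, up to an absolute constant. It is of order $(1+\rho)/\lambda_{\min}$, and one rule attains this order for all marginals with finite means. The essential change from [1] is that the clock is not reset at a preemption. With a reset, a first moment no longer suffices, and the sharp condition is an $S\log S$ moment.

We have not determined the exact minimax constants. It also remains open to find matching per-source bounds for very unequal rates, and the correct dependence on $C$ in the channel model of Remark 1.

## Appendix: Proof of Theorem 4

Repeat the proof of Lemma 1 with $Z=1+\lambda_j(y-D)$ for $y>D$ and $Z=0$ otherwise. The update in service at age $D$ contributes at most its service time in conditional mean, and so does each later eligible update. Hence
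$$\mathbb E\sum_i\big((B_i-D)^+\big)^2\le2T\sum_j\mu_j .$$
Since $B_i^2\le2DB_i+2((B_i-D)^+)^2$, we get $\mathbb E\sum_iB_i^2\le T(2D+4\sum_j\mu_j)$. The worst-case bound follows from (6).

Now let the service times be independent. Write $X_j$ for the length of a source-$j$ episode and $R_j$ for the service time of the update that it delivers. The renewal calculation of [1, Sec. III] uses only that episodes are independent, and identically distributed for each source. It gives
$$\bar\Delta_c=\mathbb E[R_c]+\frac{1+\sum_{j\ne c}\lambda_j\mathbb E[X_j]}{\lambda_c}+\frac{\sum_j\lambda_j\mathbb E[X_j^2]}{2(1+\sum_j\lambda_j\mathbb E[X_j])}.\tag{13}$$

Fix $j$, and couple a modified episode $(X,R)$ with an original episode $(X^0,R^0)$ up to age $D$. By assumption, $\mathbb E[(X^0)^2]<\infty$. The two episodes agree outside the event $E_D=\{X^0>D\}$.

Let $\Sigma$ be the total service time of the source-$j$ updates that arrive in the original episode, including the first. Its mean is $\mu_j(1+\lambda_j\mathbb E[X^0])<\infty$. Put $Y=\min((X-D)^+,T)$. Applying the preceding argument to one episode gives
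$$\frac{\mathbb E[Y^2]}2\le\frac{\mathbb E[\Sigma\,\mathbb 1_{E_D}]}{\lambda_j}+\mu_j\mathbb E[Y]\le\frac{\mathbb E[\Sigma\,\mathbb 1_{E_D}]}{\lambda_j}+\mu_j^2\Pr(E_D)+\frac{\mathbb E[Y^2]}4 .$$
Letting $T\to\infty$ and then $D\to\infty$ shows that $(X-D)^+\to0$ in $L^2$.

Since $|X-X^0|\le(X-D)^++(X^0-D)^+$, we have $X\to X^0$ in $L^2$. Also, $|R-R^0|\le(X+X^0)\mathbb 1_{E_D}\to0$ in $L^1$. The convergence now follows from (13). ∎

## References

[1] M. Moltafet, N. Akar, S. Ulukus, M. Codreanu, and R. D. Yates, "Elapsed-service-time-aware preemption for age of information minimization," arXiv:2611.07151, 2026.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[3] N. Akar, M. Moltafet, S. Ulukus, M. Codreanu, and R. D. Yates, "Squeezing the most out of preemption for AoI minimization: Single-source case," arXiv:2607.19216, 2026.

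[4] A. Arafa, R. D. Yates, and H. V. Poor, "Timely cloud computing: Preemption and waiting," in *Proc. Allerton Conf.*, 2019.

[5] J. P. Champati, R. R. Avula, T. J. Oechtering, and J. Gross, "On the minimum achievable age of information for general service-time distributions," arXiv:2001.06831, 2020.

[6] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[7] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[8] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Preemption revisited: Multi-threshold preemption policies for AoI minimization," arXiv:2605.16225, 2026.

[9] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953, 2022.

[10] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

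[11] K. Saurav and R. Vaze, "Minimizing age of information under arbitrary arrival model with arbitrary packet size," arXiv:2205.03399, 2022.

[12] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, no. 4, 1993.

[13] Ł. Kuśmierz and T. Toyoizumi, "Robust random search with scale-free stochastic resetting," *Phys. Rev. E*, vol. 100, 032110, 2019.

[14] J. S. Vitter, "Random sampling with a reservoir," *ACM Trans. Math. Softw.*, vol. 11, no. 1, 1985.

[15] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *J. Amer. Statist. Assoc.*, vol. 47, 1952.

[16] P. R. Jelenković and J. Tan, "Can retransmissions of superexponential documents cause subexponential delays?" in *Proc. IEEE INFOCOM*, 2007.

[17] S. Asmussen, P. Fiorini, L. Lipsky, T. Rolski, and R. Sheahan, "Asymptotic behavior of total times for jobs that must start over if a failure occurs," *Math. Oper. Res.*, vol. 33, no. 4, 2008.

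[18] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Price of correlations in stochastic optimization," *Oper. Res.*, vol. 60, no. 1, 2012.

[19] M. Brown, "Bounds, inequalities, and monotonicity properties for some specialized renewal processes," *Ann. Probab.*, vol. 8, no. 2, 1980.
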